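# Tight Learning Bound for Predictive Sparse Coding without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study predictive sparse coding, in which a dictionary of $m$ atoms in $\mathbb R^d$ and a linear predictor on the Lasso codes are both fitted to labeled data. Known learning bounds scale with the number $dm$ of parameters, but they assume margin and incoherence conditions that make the codes stable. We determine the sample complexity without these conditions. For $k$-sparse codes, a fixed regularization parameter and excess risk $\epsilon$, it is $\Theta(dmk\log(em/k)/\epsilon^2)$. In particular, an unrestricted square dictionary has $d^2$ parameters but needs order $d^3$ samples. The lower bound rests on a simulation theorem: one Lasso problem with unit-norm atoms can evaluate an arbitrary deep maxout classifier. We also determine the cost of poor conditioning, which is logarithmic and requires no margin. As a by-product, we show that polytopes with $m\ge 2d$ vertices in $\mathbb R^d$ have VC dimension $\Theta(d^2m\log(m/d))$ for all $d\ge64$.

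## 1 Introduction

Sparse coding represents a sample as a combination of a few atoms of a dictionary, with coefficients computed by the Lasso. The coefficients often serve as features for prediction. The dictionary may be learned from unlabeled samples and then frozen (Raina et al., 2007), or it may be tuned on the labels together with the predictor. The second approach is known as *predictive*, *supervised* or *task-driven* sparse coding (Mairal et al., 2012). It is a basic example of a model that contains an optimization problem as a layer.

The analysis of this model is difficult because the predictor depends on the minimizer of the Lasso. The optimal value is Lipschitz in the dictionary, whereas the minimizer can jump. Existing learning bounds exclude such jumps by two assumptions. The *margin* assumption keeps the inactive atoms away from activation. The *incoherence* assumption keeps small sets of atoms well conditioned. Under both, roughly $dm$ samples suffice (Mehta and Gray, 2013; Sulam et al., 2020).

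Training enforces neither assumption, and three questions remain. First, how many samples does the model itself need? Second, is stability only a device of the proofs, so that the parameter count is always the answer? Third, which of the two assumptions matters, and by how much?

This paper answers these questions. Suppose that the codes are $k$-sparse and that every set of $2k$ atoms has a Gram matrix with smallest eigenvalue at least $\mu$, where $\mu=0$ is allowed. For $\mu$ below an inverse polynomial in $dm$, we show that the minimax excess risk with $n$ samples is of order

$$
\min\Big\{1,\sqrt{V/n}\Big\},\qquad V=dm\cdot\min\Big\{k\log\frac{em}{k},\ \log\frac1\mu\Big\}.
$$

The upper and lower bounds match, including the logarithms. Thus the model is learnable without any stability, but at a cost of $k\log(em/k)$ samples per parameter. Polynomial conditioning restores the parameter count up to a logarithm. A margin is neither needed for this nor able to replace conditioning.

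After a review of earlier work, Section 2 states the learning bounds and proves the upper bounds. Section 3 shows how sparse coding simulates deep networks and derives the lower bound and two consequences. Section 4 concludes, and the appendices contain the remaining proofs.

### 1.1 Related Work

For unsupervised dictionary learning, the $\ell_1$-penalized or $\ell_1$-constrained reconstruction cost converges uniformly at the rate $\sqrt{dm\log n/n}$, with no condition on the dictionary (Vainsencher et al., 2011; Gribonval et al., 2015). For prediction, Mehta and Gray (2013) proved a stability theorem for the codes and obtained the same leading term. Their bound becomes vacuous when the margin or the conditioning vanishes. They also gave a dimension-free bound under assumptions of the same kind. Sulam et al. (2020) treated adversarial risk under a margin and a restricted isometry condition. Kumagai (2016) proved stability in the column-wise norm and applied it to transfer learning. Our Lemma 2 follows the optimal-value argument of Mehta and Gray, in the norm used by Kumagai. Bounds for finitely many unrolled iterations are surveyed by Chou et al. (2026). We know of no earlier lower bound for predictive sparse coding that exceeds the parameter count.

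Our pseudo-dimension upper bound is an application of the method of Goldberg and Jerrum (1995). Related counting over active sets was used to tune regularization parameters (Balcan et al., 2022) and to learn projections of linear programs (Sakaue and Oki, 2024). Our main point is that, for sparse coding, the price of this counting is unavoidable.

The lower bound uses bit extraction (Bartlett et al., 1998, 2019) and composed sawtooth functions (Telgarsky, 2016). Evaluating circuits by linear programs goes back to Dobkin et al. (1979), and Amos and Kolter (2017) represented ReLU layers by general quadratic programs. The Lasso has less freedom, since one matrix with unit columns specifies the whole problem. We must also keep the code sparse and the output of constant size. Appendix B uses the weak-feedback idea of Xie and Seung (2003).

Long and Warmuth (1994) asked whether the VC dimension of polytopes with $m$ vertices is polynomial in $d$ and $m$. Kupavskii (2020) proved the upper bound $8d^2m\log_2m$, and the lower bound known to us is of order $dm$. For polytopes with $m$ facets and $d\geq4$, the answer is $\Theta(dm\log m)$ (Csikós et al., 2019).

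## 2 Learning Bound for Predictive Sparse Coding

### 2.1 Problem Setting of Predictive Sparse Coding

We fix $\lambda\in(0,1)$. Unmarked norms are Euclidean norms or operator norms. Let $\mathcal D$ be the set of $d\times m$ matrices with unit-norm columns $d_i$. We write $D_S$ for the submatrix with columns in $S$, and $\|E\|_{1,2}$ for the largest column norm of $E$. The code $\varphi_D(x)$ minimizes

$$
J_D(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .
$$

A vector $z$ is a minimizer if and only if

$$
\langle d_i,x-Dz\rangle=\lambda\operatorname{sign}(z_i)\ \text{ when }z_i\ne0,\qquad |\langle d_i,x-Dz\rangle|\le\lambda\ \text{ when }z_i=0. \tag{1}
$$

All minimizers have the same residual $x-Dz$, and some minimizer uses linearly independent atoms (Tibshirani, 2013).

To break ties, call a pair $(S,\sigma)$ with $\sigma\in\{\pm1\}^S$ *valid* if $D_S$ has independent columns and some minimizer has support $S$ and signs $\sigma$. That minimizer is

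$$
z_S=(D_S^\top D_S)^{-1}(D_S^\top x-\lambda\sigma). \tag{2}
$$

We fix an ordering of the pairs by nondecreasing $|S|$ and define $\varphi_D(x)$ by the first valid pair. Every code is then $\min\{d,m\}$-sparse. In our lower bounds for sparse coding the minimizer is unique, so they do not depend on this rule.

The hypotheses are

$$
f_{D,w}(x)=\langle w,\varphi_D(x)\rangle,\qquad D\in\mathcal D,\quad \|w\|\le1 .
$$

We observe $n$ independent samples from a distribution $P$ on $\{\|x\|\le1\}\times[-1,1]$. Comparison with $z=0$ gives

$$
|f_{D,w}(x)|\le\|\varphi_D(x)\|_1\le H:=\frac1{2\lambda}.
$$

The loss $\ell(y,\cdot)$ is nonnegative and $1$-Lipschitz, with $\ell(y,0)\le1$. The expected and empirical risks are denoted by $\mathcal R$ and $\widehat{\mathcal R}_n$.

**Definition 1 (Admissible Dictionary).** Let $\mu_{2k}(D)=\min\{\|Dz\|^2:\|z\|=1,\ \|z\|_0\le2k\}$. A dictionary is *$(k,\mu)$-admissible* for $P$ if $\mu_{2k}(D)\ge\mu$ and $\varphi_D(x)$ is $k$-sparse $P$-almost surely.

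The minimax excess risk is

$$
\mathcal E_n(d,m,k,\mu)=\inf_{\hat h}\ \sup_{P,D,w}\ \big\{\mathbb E\,\mathcal R(\hat h)-\mathcal R(f_{D,w})\big\}.
$$

The supremum is over triples in which $D$ is $(k,\mu)$-admissible for $P$. The infimum is over all learning algorithms, including improper ones. For $\mu=0$ and $k=\min\{d,m\}$, every dictionary is admissible.

### 2.2 Learning Bound and Minimax Rate

Our first bound depends only on the sparsity observed on the training sample.

**Theorem 1 (Learning Bound).** *There is an absolute constant $C$ such that the following holds with probability at least $1-\delta$. For every $1\le k\le\min\{d,m\}$ and every $(D,w)$ whose codes on the training sample are $k$-sparse,*

$$
\big|\mathcal R(f_{D,w})-\widehat{\mathcal R}_n(f_{D,w})\big|\le\frac C\lambda\sqrt{\frac{dmk\log(em/k)+\log(1/\delta)}{n}} .
$$

The main theorem shows that no algorithm improves on this rate. It also describes the effect of conditioning. We put $\log(1/0)=\infty$.

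**Theorem 2 (Minimax Rate).** *Let $\ell$ be the absolute loss or the hinge loss. There are constants $c,C,C_0>0$, depending only on $\lambda$, with the following property. Let $32\le k\le\min\{d,m\}$. Suppose either that $\mu=0$, or that $4k\le d$ and $0<\mu\le(dm)^{-C_0}$. Then, for every $n\ge1$,*

$$
c\min\Big\{1,\sqrt{\frac Vn}\Big\}\le\mathcal E_n(d,m,k,\mu)\le C\min\Big\{1,\sqrt{\frac Vn}\Big\},
\qquad V=dm\min\Big\{k\log\frac{em}k,\ \log\frac1\mu\Big\}.
$$

For the unrestricted model this gives $V=dm^2$ when $m\le d$, and $V=d^2m\log(em/d)$ when $m\ge d$. The lower bound holds even when $w$ is known to the learner.

### 2.3 Proof of Upper Bounds

We use two standard facts.

**(F1)** Suppose that membership in a concept with $W$ real parameters is decided by a Boolean formula in at most $K$ distinct polynomial equalities and inequalities of degree at most $g$. Then the VC dimension is at most $2W\log_2(8egK)$ (Goldberg and Jerrum, 1995, Theorem 2.2).

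**(F2)** Let a class of functions take values in $[-H,H]$, with $H\ge1/2$. Suppose that for every empirical measure and every $t\in(0,1]$ it has an $L_2$ cover of radius $Ht$ and size at most $(e/t)^{V'}$, where $V'\ge1$. Then

$$
\sup_f|\mathcal R(f)-\widehat{\mathcal R}_n(f)|=O\Big(H\sqrt{(V'+\log(1/\delta))/n}\Big)
$$

with probability at least $1-\delta$, and the supremum has expectation $O(H\sqrt{V'/n})$. The same holds for the means of the functions themselves. This follows from symmetrization, contraction, Dudley's integral and McDiarmid's inequality. By Haussler (1995), the covering condition holds with $V'$ of the order of the pseudo-dimension.

Let $f^k_{D,w}(x)$ equal $f_{D,w}(x)$ if $\varphi_D(x)$ is $k$-sparse, and $0$ otherwise.

**Lemma 1 (Pseudo-dimension).** *On all of $\mathbb R^d$, the functions $f^k_{D,w}$ have pseudo-dimension $O(dmk\log(em/k))$. The same bound holds for the VC dimension of the sets $\{x:\|\varphi_D(x)\|_0>k\}$.*

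*Proof.* There are at most $(2em/k)^k$ pairs $(S,\sigma)$ with $|S|\le k$. For each pair, put

$$
\Delta=\det(D_S^\top D_S),\qquad \zeta=\operatorname{adj}(D_S^\top D_S)(D_S^\top x-\lambda\sigma),
$$

with $\Delta=1$ for the empty set. By (1) and (2), the pair is valid exactly when

$$
\Delta>0,\qquad \sigma_i\zeta_i>0\ \ (i\in S),\qquad \pm\langle d_i,\Delta x-D_S\zeta\rangle\le\lambda\Delta\ \ (i\notin S).
$$

Its prediction exceeds a threshold $t$ exactly when $\langle w_S,\zeta\rangle>t\Delta$. These are at most $2m+2$ inequalities of degree at most $2k+2$.

Taken over all pairs, and together with the predicate $0>t$, these inequalities decide whether the code is $k$-sparse and whether $f^k_{D,w}(x)>t$. Apply (F1) with $W=(d+1)m$, and use $\log(em)\le k\log(em/k)$. ∎

*Proof of Theorem 1.* Apply (F2) to both classes of Lemma 1 and take a union bound over $k$. The extra term $\log(2m)$ is absorbed in the bound. If the training codes are $k$-sparse, then $f_{D,w}$ and $f^k_{D,w}$ have the same empirical risk. Their expected risks differ by at most $H\,P(\|\varphi_D(x)\|_0>k)$. This event has empirical probability zero, so (F2) bounds its true probability. ∎

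Next we use conditioning. Two codes that are both sparse can be compared without a margin.

**Lemma 2 (Stability of Sparse Codes).** *Let $\|x\|\le1$ and $\mu_{2k}(D)\ge\mu>0$. If $z=\varphi_D(x)$ and $z'=\varphi_{D'}(x)$ are $k$-sparse, then*

$$
\|z-z'\|\le\frac2\lambda\sqrt{\|D-D'\|_{1,2}/\mu}.
$$

*Proof.* Put $\eta=\|D-D'\|_{1,2}$. For $\|\zeta\|_1\le H$ we have $|J_D(\zeta)-J_{D'}(\zeta)|\le(1+H)H\eta\le\eta/\lambda^2$. Hence $J_D(z')-J_D(z)\le2\eta/\lambda^2$. On the other hand, expanding the square and using (1) gives

$$
J_D(z')-J_D(z)\ge\tfrac12\|D(z'-z)\|^2\ge\tfrac\mu2\|z'-z\|^2 .\qquad∎
$$

*Proof of the upper bound in Theorem 2.* The zero predictor has excess risk at most $1$. For an admissible dictionary, $f_{D,w}=f^k_{D,w}$ almost surely. By Lemma 1 and (F2), empirical risk minimization over the functions $f^k_{D,w}$ therefore has excess risk $O(H\sqrt{dmk\log(em/k)/n})$.

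Now let $0<\mu\le1$. For $\theta=(D,w)$, put $\varrho(\theta,\theta')=\max\{\|D-D'\|_{1,2},\|w-w'\|\}\le2$. Let $K_x$ be the set of parameters for which $\mu_{2k}(D)\ge\mu$ and $\varphi_D(x)$ is $k$-sparse. By Lemma 2,

$$
|f_\theta(x)-f_{\theta'}(x)|\le\frac3\lambda\sqrt{\varrho(\theta,\theta')/\mu}\qquad(\theta,\theta'\in K_x).
$$

We extend $f$ from $K_x$ to all parameters by McShane's formula

$$
F_\theta(x)=\min\Big\{H,\ \inf_{\theta'\in K_x}\Big[f_{\theta'}(x)+\frac3\lambda\sqrt{\varrho(\theta,\theta')/\mu}\Big]\Big\},\qquad\inf\emptyset=\infty .
$$

This function is semialgebraic, hence measurable, and takes values in $[-H,H]$. It equals $f_\theta(x)$ for $\theta\in K_x$, and it satisfies the same Hölder bound for all $\theta,\theta'$.

A $\varrho$-net of radius $\mu t^2/36$ thus gives a uniform cover of radius $Ht$ and size at most $(108/(\mu t^2))^{(d+1)m}$. So (F2) applies with $V'=O(dm\log(2/\mu))$. Admissible parameters satisfy $F_\theta=f_\theta$ almost surely. Hence empirical risk minimization over the functions $F_\theta$ has excess risk $O(H\sqrt{dm\log(2/\mu)/n})$. ∎

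## 3 Simulation and Memorization in Sparse Coding

The lower bound has two steps. We first show that a Lasso code can evaluate a deep network. We then construct a network that stores many labels in each weight and reads them with few units.

### 3.1 Simulation of Deep Networks

We use maxout networks (Goodfellow et al., 2013) with arbitrary skip connections.

**Definition 2 (Max Network).** A *max network* on $\mathbb R^p$ has units $j=1,\dots,q$. Unit $j$ has a finite set $I_j$ of *pieces*, and these sets are disjoint. Its value is

$$
u_j(v)=\max_{i\in I_j}\Big\{\sum_{l<j}a_{il}u_l(v)+\langle b_i,v\rangle\Big\}.
$$

The output is $u_q(v)$. The network has *gap* $\gamma$ at $v$ if $|u_q(v)|\ge\gamma$ and, in every unit, one piece exceeds all the others by at least $\gamma$.

**Theorem 3 (Simulation).** *Let $A\ge1$, $m=M+3$, $d\ge p+q+3$ and $\Gamma\ge\max\{m,(6A)^{q+1}\}$. There are an affine map $v\mapsto x(v)$ from $\mathbb R^p$ to $\mathbb R^d$ and a unit vector $w\in\mathbb R^m$ with the following property.*

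*For every max network with $q$ units, $M$ pieces, $|a_{il}|\le A$ and $\|b_i\|\le\Gamma$, there is $D\in\mathcal D$ such that, whenever $\|v\|\le\Gamma$ and the network has gap $1/\Gamma$ at $v$:*

1. *$\|x(v)\|\le1$;*
2. *the Lasso minimizer at $x(v)$ is unique and $(q+2)$-sparse;*
3. *$(1-\lambda)/10\le\operatorname{sign}(u_q(v))\,f_{D,w}(x(v))\le1$.*

*If also $d\ge p+q+3+3k$ with $1\le k\le m$, then $D$ can be chosen with $\mu_{2k}(D)\ge\Gamma^{-C_1}$, where $C_1$ depends only on $\lambda$.*

The proof is given in Appendix A. It places one atom for each piece close to a common pole. The inequalities in (1) then say that each unit is at least as large as each of its pieces, and the residual carries the values of the units. The input pushes these values down with geometrically decreasing priorities, so exactly the maximal pieces become active. Finally, the atoms are scaled so that the last unit, which has the lowest priority, receives a coefficient of constant size.

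### 3.2 Memorization with Few Units

Let $d',m',R\ge1$, $B=2^b\ge4$ and $L=Rb$. For an *address* $(r,s,t)\in[d']\times[m']\times[L]$, we put

$$
v(r,s,t)=(e_r,\ s,\ s^2,\ t,\ t^2,\ 1)\in\mathbb R^{d'+5}.
$$

**Lemma 3 (Memorization).** *For every labeling $\sigma$ of the addresses by $\pm1$, there is a max network with $2R+2$ units and $m'+R(B+1+bB)$ pieces that has output $\sigma(r,s,t)B^{-R}$ and gap $B^{-R}$ at each $v(r,s,t)$. Only its last unit depends on $t$. Moreover, $|a_{il}|\le2B^2$, and the norms of all $b_i$ and all $v(r,s,t)$ are $(d'm'B^R)^{O(1)}$.*

*Proof.* Identify $t\in[L]$ with a pair $(j(t),l(t))\in[R]\times[b]$. For an integer $0\le\kappa<B$, let $\operatorname{bit}_l(\kappa)\in\{\pm1\}$ encode its $l$-th binary digit. Put $\Lambda(\tau)=\operatorname{dist}(\tau,2\mathbb Z)$.

*Encoding.* Fix $(r,s)$. Choose $\kappa_1,\dots,\kappa_R\in\{0,\dots,B-1\}$ such that $\operatorname{bit}_{l(t)}(\kappa_{j(t)})=\sigma(r,s,t)$ for all $t$. Set $\tau_R=\kappa_R+1/2$. For $j=R-1,\dots,1$, let $\tau_j$ be the point of $(\kappa_j,\kappa_j+1)$ with $\Lambda(\tau_j)=\tau_{j+1}/B$. Then $\operatorname{dist}(\tau_j,\mathbb Z)\ge\operatorname{dist}(\tau_{j+1},\mathbb Z)/B$, and therefore

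$$
\operatorname{dist}(\tau_j,\mathbb Z)\ge\tfrac12B^{1-R}\ge2B^{-R}\qquad(j\in[R]).
$$

We store the single number $\theta_{rs}=\tau_1\in(0,B)$.

*Lookup.* The first unit is

$$
\max_{s'\in[m']}\{\theta_{rs'}-2B(s-s')^2\}=\tau_1 .
$$

Each piece is linear in $v(r,s,t)$, and the piece $s'=s$ wins by at least $B$.

*Decoding.* Put $\psi_\kappa(\tau)=2\kappa\tau-\kappa^2=\tau^2-(\tau-\kappa)^2$. For $j=1,\dots,R$, add the two units

$$
P_j=\max_{0\le\kappa\le B,\ \kappa\text{ even}}\psi_\kappa(\tau_j),\qquad
Q_j=\max_{0\le\kappa\le B,\ \kappa\text{ odd}}\psi_\kappa(\tau_j).
$$

Their maximizers are $\kappa_j$ and $\kappa_j+1$, in some order. Each wins by at least $4\operatorname{dist}(\tau_j,\mathbb Z)\ge8B^{-R}$. Furthermore,

$$
Q_j-P_j=\Lambda(\tau_j)^2-(1-\Lambda(\tau_j))^2=2\Lambda(\tau_j)-1 .
$$

Hence $\tau_{j+1}=B(1+Q_j-P_j)/2$ is affine in the earlier units, as the next pair of units requires.

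*Selection.* The last unit has one piece for each $t'\in[L]$ and $0\le\kappa<B$. With $j=j(t')$, this piece is

$$
B^{-R}\operatorname{bit}_{l(t')}(\kappa)+\big[\psi_\kappa(\tau_j)+\psi_{\kappa+1}(\tau_j)-P_j-Q_j\big]-(t-t')^2 .
$$

The bracket is $0$ for $\kappa=\kappa_j$ and at most $-8B^{-R}$ otherwise. So the piece with $t'=t$ and $\kappa=\kappa_{j(t)}$ has value $\sigma(r,s,t)B^{-R}$. It wins by at least $\min\{6B^{-R},1-2B^{-R}\}\ge B^{-R}$.

Every coefficient of an earlier unit is at most $(4B-2)B/2\le2B^2$ in absolute value. The entries of $b_i$ and $v(r,s,t)$ are bounded by a fixed polynomial in $B$, $m'$ and $L\le B^R$. ∎

### 3.3 Proof of Lower Bound

*Choice of parameters.* Let $B=2^b$ be the largest power of two with $B^2\le16m/k$. Then $4\le B\le m$ and $b\ge\frac12\log_2(em/k)$. For an integer $1\le R\le k/32$, put

$$
d'=\lceil d/8\rceil,\qquad m'=m-3-R(B+1+bB).
$$

Since $B+4+bB\le B^2$, we have $m'\ge m-RB^2\ge m/2$.

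We apply Theorem 3 to the networks of Lemma 3, with $A=2B^2$ and with $\Gamma$ a sufficiently large absolute power of $dmB^R$. This choice is possible because $(6A)^{q+1}=(12B^2)^{2R+3}\le B^{20R}$. The codes have sparsity $2R+4\le k$. The required dimension is $p+q+3=d'+2R+10\le d$.

If $\mu=0$, we take $R=\lfloor k/32\rfloor$.

If $\mu>0$, then $d\ge4k\ge128$, which gives $d'+2R+10+3k\le d$. The dictionaries can therefore be chosen with $\mu_{2k}(D)\ge(dmB^R)^{-C_0/2}$ for a constant $C_0=C_0(\lambda)$. This defines $C_0$. We take

$$
R=\min\Big\{\Big\lfloor\frac k{32}\Big\rfloor,\ \Big\lfloor\frac{\log(1/\mu)}{C_0\log B}\Big\rfloor\Big\}.
$$

The assumption $\mu\le(dm)^{-C_0}$ gives both $R\ge1$ and $\mu_{2k}(D)\ge\mu$.

In either case we obtain $N=d'm'Rb\ge c(\lambda)V$ points $x_1,\dots,x_N$ in the unit ball. For every $\sigma\in\{\pm1\}^N$, some dictionary $D_\sigma$ is admissible for all distributions on these points and satisfies

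$$
\gamma\le\sigma_jf_{D_\sigma,w}(x_j)\le1\quad(j\in[N]),\qquad\gamma=(1-\lambda)/10 .
$$

*Reduction to testing.* We use Assouad's argument. Put $\eta=\frac\gamma4\min\{1,\sqrt{N/n}\}$. Under $P_\sigma$, the sample $x$ is uniform on the $N$ points, and $y\in\{\pm1\}$ has conditional mean $\eta\sigma_j$ at $x_j$.

Clipping a predictor to $[-1,1]$ does not increase either loss. For a clipped predictor $h$, both losses give

$$
\mathcal R(h)=1-\frac\eta N\sum_{j}\sigma_jh(x_j).
$$

In particular, $\mathcal R(f_{D_\sigma,w})\le1-\eta\gamma$.

If two labelings differ in one coordinate, the Kullback–Leibler divergence between their $n$-sample laws is

$$
\frac nN\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4n\eta^2}N .
$$

By Pinsker's inequality, their total variation distance is at most $\gamma/2$. For uniform $\sigma$, every clipped learner therefore has $\mathbb E[\sigma_j\hat h(x_j)]\le\gamma/2$ for each $j$. Its average excess risk is at least

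$$
\frac{\eta\gamma}2=\frac{\gamma^2}8\min\Big\{1,\sqrt{N/n}\Big\}.
$$

This completes the proof of Theorem 2. ∎

**Remark 1 (Margin).** The $k$-margin at $x$ is the largest $\gamma$ such that $m-k$ atoms satisfy $|\langle d_i,x-D\varphi_D(x)\rangle|\le\lambda-\gamma$. For $32\le k\le\min\{m,d-1\}$, carry out the construction with $k$ atoms in $\mathbb R^{d-1}$ and add $m-k$ copies of $e_d$. The $k$-margin is then $\lambda$, its largest possible value, yet $\Omega(dk^2)$ samples are still necessary. This exceeds the parameter count when $k\gg\sqrt m$.

### 3.4 VC Dimension of Classifiers and Polytopes

Conditioning helps in Theorem 2 because the loss is Lipschitz. For the zero-one loss on unbounded inputs, even nearly orthonormal dictionaries have the full complexity.

**Theorem 4 (Nearly Orthonormal Dictionaries).** *Let $d\ge2m\ge64$ and $\eta>0$. The sets $\{x\in\mathbb R^d:f_{D,w}(x)>0\}$ with $\|D^\top D-I\|\le\eta$ have VC dimension $\Theta(dm^2)$, with absolute constants.*

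The second consequence concerns the samples that a set of atoms can represent as convex combinations.

**Theorem 5 (Polytopes).** *Let $d\ge64$ and $m\ge2d$. The convex hulls of at most $m$ points in $\mathbb R^d$ have VC dimension $\Theta(d^2m\log(m/d))$, with absolute constants.*

The proofs are in Appendices B and C. Theorem 5 needs one more idea. Membership in a polytope reveals only the optimal value of a linear program, and the early units dominate that value. We cancel their contribution with a second stored table.

## 4 Conclusion

We determined the minimax rate of predictive sparse coding without stability assumptions (Theorem 2). It exceeds the rate suggested by the parameter count because one Lasso code can evaluate a deep network (Theorem 3). The hardest instances are exponentially ill conditioned, and the term $\log(1/\mu)$ in Theorem 2 shows that they must be.

We have not optimized the dependence on $\lambda$. Our upper bounds also hold for well-conditioned dictionaries, with $\log(2/\mu)$ in place of $\log(1/\mu)$. We do not claim that they are tight in that range, where norm-based bounds can be smaller.

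## A Appendix: Proof of Simulation Theorem

Consider a max network with $Q$ units and $|a_{il}|\le A$, where $A\ge1$. Put

$$
g_i=-e_j+\sum_{l<j}a_{il}e_l\in\mathbb R^Q\quad(i\in I_j),\qquad\omega_j=(6A)^{Q-j}.
$$

The vector $u=u(v)$ satisfies $\langle g_i,u\rangle+\langle b_i,v\rangle\le0$, with equality exactly for the maximal pieces.

**Lemma 4 (Multipliers).** *Choose any piece $i(j)\in I_j$ for each $j$, and let $G=[g_{i(1)},\dots,g_{i(Q)}]$. Then $\|G^{-1}\|\le(6A)^Q$. The solution of $G\pi=-\omega$ satisfies $\pi_Q=1$ and $\omega_j/2\le\pi_j\le2\omega_j$.*

*Proof.* The matrix $G$ is triangular with diagonal $-1$. Back substitution bounds the entries of its inverse by $(1+A)^{Q-1}$. Thus $\|G^{-1}\|\le Q(2A)^Q\le(6A)^Q$.

The equations read $\pi_j=\omega_j+\sum_{l>j}a_{i(l),j}\pi_l$. By backward induction, the sum has absolute value at most $2A\omega_j/(6A-1)\le\omega_j/2$. ∎

*Proof of Theorem 3.*

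**Step 1: scaling.** Append a unit with the two pieces $+u_q$ and $-u_q$, so that $Q=q+1$. Number the pieces $1,\dots,m-1$, with the two new pieces $o_+$ and $o_-$ last. Put $w=(e_{o_+}-e_{o_-})/\sqrt2$. Define $(\hat g_i,\hat b_i)=\Gamma(g_i,b_i)$ for the old pieces and $(\hat g_i,\hat b_i)=(g_i,b_i)$ for the new ones.

Fix $v$ as in the theorem, and write $u=u(v)\in\mathbb R^Q$. Let $S$ be the set of maximal pieces, and let $\hat G$ have the columns $\hat g_i$, $i\in S$. The set $S$ contains exactly one new piece $o$, determined by the sign of $u_q$. The gap assumption gives

$$
t_i:=\langle\hat g_i,u\rangle+\langle\hat b_i,v\rangle=0\quad(i\in S),\qquad t_i\le-1/\Gamma\quad(i\notin S). \tag{3}
$$

By Lemma 4 and $2\sum_j\omega_j\le\Gamma$, we have $\|\hat G^{-1}\|\le\Gamma$, and $\hat\pi=-\hat G^{-1}\omega$ satisfies

$$
\hat\pi_i\ge\frac1{2\Gamma},\qquad\sum_{i\in S}\hat\pi_i\le2,\qquad\hat\pi_o=1. \tag{4}
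$$

We write $O^*(t)$ for a quantity of norm at most $\Gamma^Ct$, where $C$ depends only on $\lambda$. The quantities $m,\hat g_i,\hat b_i,\omega$ and $v$ are $O^*(1)$. By the equalities in (3), so is $u$, and hence so are all $t_i$. Put

$$
\alpha=\frac{1-\lambda}6,\qquad c=\frac{1-\lambda}{8\Gamma},\qquad\varepsilon=\Gamma^{-C_2},
$$

where $C_2=C_2(\lambda)$ is sufficiently large. The exponents hidden in $O^*$ do not depend on $C_2$.

**Step 2: the dictionary and the input.** Split $\mathbb R^d$ into five blocks of dimensions $1$, $Q$, $p$, $1$ and $d-p-q-3$. Let $h_i=O^*(1)$ be vectors in the last block. They are chosen in Step 5 if conditioning is required, and are zero otherwise. The $m$ atoms are

$$
d_0=(1,0,0,0,0),\qquad
d_i=\Big(\rho_i,\ \varepsilon\hat g_i,\ \varepsilon^3\hat b_i,\ \frac{\varepsilon^2\lambda\|\hat g_i\|^2}{2c},\ \varepsilon^2h_i\Big)\quad(1\le i<m).
$$

Here $\rho_i\in(0,1]$ is chosen so that $\|d_i\|=1$. Thus $\rho_i=1-\varepsilon^2\|\hat g_i\|^2/2+O^*(\varepsilon^4)$. The dictionary does not depend on $v$. The input is

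$$
x=x(v)=(\lambda+3\alpha,\ -\varepsilon\alpha\omega,\ cv,\ c,\ 0).
$$

It does not depend on the weights of the network. Its norm is at most $(1+\lambda)/2+(1-\lambda)/4+O^*(\varepsilon)\le1$.

**Step 3: an approximate solution.** Put $r^\circ=(\lambda,\varepsilon^2cu,cv,c,0)$. Then $\langle d_0,r^\circ\rangle=\lambda$. For $i\ge1$, the fourth block cancels the second-order term of $\lambda\rho_i$, so

$$
\langle d_i,r^\circ\rangle=\lambda+\varepsilon^3ct_i+O^*(\varepsilon^4). \tag{5}
$$

Let $T=S\cup\{0\}$, and define $z^\circ\in\mathbb R^T$ by

$$
z^\circ_S=\alpha\hat\pi-\varepsilon c\,\hat G^{-1}u,\qquad z^\circ_0=3\alpha-\sum_{i\in S}\rho_iz^\circ_i .
$$

Then $x-D_Tz^\circ$ agrees with $r^\circ$ in the first two blocks. Hence $x-D_Tz^\circ=r^\circ-\chi$, where $\chi$ consists of the last three blocks of $D_Tz^\circ$. In these blocks, both $\chi$ and every atom are $O^*(\varepsilon^2)$. Therefore

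$$
\langle d_i,\chi\rangle=O^*(\varepsilon^4)\quad\text{for all }i. \tag{6}
$$

By (3), (5) and (6),

$$
\xi:=D_T^\top(x-D_Tz^\circ)-\lambda\mathbf 1=O^*(\varepsilon^4).
$$

**Step 4: the exact solution.** We correct $z^\circ$ and then verify (1), as in Fuchs (2004). The first two blocks of $D_T$ form the square matrix

$$
\begin{pmatrix}1&\rho_S^\top\\0&\varepsilon\hat G\end{pmatrix},
$$

whose inverse is $O^*(1/\varepsilon)$. So $D_T$ has independent columns, and $1/\sigma_{\min}(D_T)=O^*(1/\varepsilon)$. Set

$$
z=z^\circ+(D_T^\top D_T)^{-1}\xi,\qquad r=x-D_Tz .
$$

Then $D_T^\top r=\lambda\mathbf 1$, and

$$
z-z^\circ=O^*(\varepsilon^2),\qquad D_T(z-z^\circ)=O^*(\varepsilon^3).
$$

By (4), $z_S=\alpha\hat\pi+O^*(\varepsilon)$ is positive, and $z_0\ge\alpha-O^*(\varepsilon)>0$. Thus the equalities in (1) hold on $T$.

Now let $i\notin T$. We have $\langle d_0,r\rangle=\lambda$, $d_i-d_0=O^*(\varepsilon)$ and $r=r^\circ-\chi-D_T(z-z^\circ)$. Hence (5) and (6) give

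$$
\langle d_i,r\rangle-\lambda=\langle d_i-d_0,r\rangle=\varepsilon^3ct_i+O^*(\varepsilon^4).
$$

By (3), it follows that $0<\langle d_i,r\rangle<\lambda$ when $C_2$ is large. So $z$, extended by zeros, is a minimizer.

Every minimizer has the residual $r$ and is therefore supported on $T$. Since $D_T$ has independent columns, the minimizer is unique. It has $|T|=q+2$ nonzero entries, and

$$
\operatorname{sign}(u_q)\,f_{D,w}(x)=\frac{z_o}{\sqrt2}=\frac{1-\lambda}{6\sqrt2}+O^*(\varepsilon)\in\Big[\frac{1-\lambda}{10},\,1\Big].
$$

**Step 5: conditioning.** Suppose that the last block has dimension at least $3k$. Draw $h_1,\dots,h_{m-1}$ as independent standard Gaussian vectors in $\mathbb R^{3k}$.

A span of at most $2k-1$ vectors has codimension at least $k+1$. So $h_i$ lies within $m^{-2}$ of the span of a given set of at most $2k-1$ other vectors with probability at most $m^{-2(k+1)}$. There are at most $m^{2k}$ choices of $i$ and a maximal such set. Also, $\sum_i\|h_i\|^2\le6km$ with probability at least $1/2$. We can therefore fix $h_i=O^*(1)$ such that all these distances exceed $m^{-2}$.

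For a $2k$-sparse vector $\zeta$, the last block and the first coordinate of $D\zeta$ give

$$
\max_{i\ge1}|\zeta_i|\le m^2\varepsilon^{-2}\|D\zeta\|,\qquad|\zeta_0|\le\|D\zeta\|+m\max_{i\ge1}|\zeta_i| .
$$

Hence $\|\zeta\|\le O^*(\varepsilon^{-2})\|D\zeta\|$, which yields $\mu_{2k}(D)\ge\Gamma^{-C_1}$. ∎

## B Appendix: Proof for Nearly Orthonormal Dictionaries

The upper bound in Theorem 4 is Lemma 1 with $k=m$. For the lower bound, apply Lemma 3 with

$$
B=4,\qquad R=\lfloor m/32\rfloor,\qquad m'=\lfloor m/2\rfloor,\qquad d'=d-m-6\ge d/4 .
$$

There are $\Omega(dm^2)$ addresses, and each network has at most $m$ pieces and at least four units.

Using $\max\{s,t\}=s+(t-s)_+$, we replace a unit with $|I_j|$ pieces by $|I_j|-1$ ReLUs. We append the positive and the negative part of the output, and we pad at the beginning with zero units. This gives a network

$$
u_j=\Big(\sum_{l<j}a_{jl}u_l+\langle b_j,v\rangle\Big)_+,\qquad j=1,\dots,m,
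$$

in which $u_{m-1}-u_m$ is nonzero and has the prescribed sign at every address. There are finitely many networks and addresses, so the estimates below are uniform over them as $\varepsilon\to0$.

In $\mathbb R^m\times\mathbb R^{d'+5}\times\mathbb R$, put

$$
\tilde d_j=\Big(e_j-\sum_{l<j}\varepsilon^{j-l}a_{jl}e_l,\ \ \varepsilon^jb_j,\ \ \varepsilon^m\beta_j\Big),\qquad
d_j=\frac{\tilde d_j}{\|\tilde d_j\|},\qquad
x=(\lambda\mathbf 1,\ v,\ \varepsilon^{-m}).
$$

Here $\beta_j=\lambda\big(\nu_j-1+\sum_{l<j}\varepsilon^{j-l}a_{jl}\big)=O(\varepsilon)$, where $\nu_j$ is the norm of the first two blocks of $\tilde d_j$. Direct calculation gives

$$
\begin{aligned}
\langle\tilde d_j,x\rangle-\lambda\|\tilde d_j\|&=\varepsilon^j\big(\langle b_j,v\rangle+O(\varepsilon)\big),\\
\langle\tilde d_j,\tilde d_l\rangle&=\varepsilon^{j-l}\big(-a_{jl}+O(\varepsilon^2)\big)\qquad(l<j),\\
\|\tilde d_j\|^2&=1+O(\varepsilon^2).
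\end{aligned}
$$

In particular, $D^\top D\to I$.

Let $z$ minimize $J_D$ over $z\ge0$, and write $z_j=\varepsilon^j\|\tilde d_j\|\zeta_j$. Optimality in coordinate $j$ reads

$$
\varepsilon^j\|\tilde d_j\|^2\zeta_j=\Big(\langle\tilde d_j,x\rangle-\lambda\|\tilde d_j\|-\sum_{l\ne j}\varepsilon^l\langle\tilde d_j,\tilde d_l\rangle\zeta_l\Big)_+ .
$$

After division by $\varepsilon^j$, the terms with $l>j$ have coefficients $O(\varepsilon^{2(l-j)})$. Hence

$$
\zeta_j=\Big(\sum_{l<j}a_{jl}\zeta_l+\langle b_j,v\rangle\Big)_++O(\varepsilon)(1+\|\zeta\|).
$$

Induction on $j$ gives $\|\zeta-u\|=O(\varepsilon)(1+\|\zeta\|)$, and so $\zeta\to u$.

Consequently $z\to0$ and $\langle d_j,x-Dz\rangle\to\lambda$. The conditions $\langle d_j,x-Dz\rangle\ge-\lambda$ therefore hold for small $\varepsilon$, and the other conditions in (1) follow from optimality over $z\ge0$. Thus $z$ is the Lasso minimizer, which is unique because $D$ has independent columns.

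For $w=(\varepsilon e_{m-1}-e_m)/2$, we obtain $2\varepsilon^{-m}\langle w,z\rangle\to u_{m-1}-u_m$. For small $\varepsilon$, all labelings are realized by dictionaries with $\|D^\top D-I\|\le\eta$. ∎

## C Appendix: Proof for Polytopes

**Upper bound.** We argue as Kupavskii (2020). By Carathéodory's theorem, a point lies in the convex hull of $m$ points exactly when it lies in the hull of an affinely independent subset of size at most $d+1$. There are at most $(em/(d+1))^{d+1}$ such subsets. For each of them, Gram determinants and Cramer's rule express independence and membership by $O(d)$ polynomial conditions of degree $O(d)$. Fact (F1) with $W=dm$ gives $O(d^2m\log(m/d))$.

**Lower bound.** Put $R=\lfloor d/32\rfloor$, $d'=\lfloor d/8\rfloor$ and $m'=\lfloor m/8\rfloor$. Let $B=2^b\ge4$ be the largest power of two with $B^2\le8m/d$. Then there are $d'm'L=\Omega(d^2m\log(m/d))$ addresses.

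*Cancelling the early units.* For a labeling $\sigma$, take the network of Lemma 3 and put one more unit in front of it, on which no other unit depends. There are now $Q=2R+3$ units. Define $g_i$ and $\omega$ as in Appendix A, with $A=2B^2$.

The new unit has the form of the lookup unit. With a large enough penalty coefficient, it can return any prescribed function of $(r,s)$. Units $2,\dots,Q-1$ depend only on $(r,s)$, so we can choose this function to make $\sum_{j<Q}\omega_ju_j=0$ at every address. Then

$$
\langle\omega,u(v^*)\rangle=\sigma(r,s,t)B^{-R}\qquad\text{for }v^*=v(r,s,t). \tag{7}
$$

*A linear program.* Every address vector is a vertex of the polytope

$$
\Pi=[0,1]^{d'}\times\operatorname{conv}\{(s,s^2):s\in[m']\}\times\operatorname{conv}\{(t,t^2):t\in[L]\}\times\{1\}.
$$

This polytope is described by the equation $v_{\rm last}=1$ and by $2d'+m'+L$ homogeneous inequalities. Let

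$$
F_\sigma=\{(u',v):\ v\in\Pi,\ \ \langle g_i,u'\rangle+\langle b_i,v\rangle\le0\text{ for all pieces }i\}.
$$

For fixed $v$, the minimum of $\langle\omega,u'\rangle$ over $F_\sigma$ is attained at $u(v)$. Indeed, choose a maximal piece in each unit and take $\pi>0$ from Lemma 4. Every feasible $u'$ satisfies

$$
-\langle\omega,u'\rangle=\sum_j\pi_j\langle g_{i(j)},u'\rangle\le-\sum_j\pi_j\langle b_{i(j)},v\rangle=-\langle\omega,u(v)\rangle .
$$

*The shattered points.* Since $v^*$ is a vertex of $\Pi$ and the last coordinate is constant on $\Pi$, there is a vector $\nu^*$ such that $\langle\nu^*,v^*\rangle=0$ and $\langle\nu^*,v\rangle\le-\|v-v^*\|$ on $\Pi$. Let $K$ be a common Lipschitz constant of $v\mapsto\langle\omega,u(v)\rangle$ for the finitely many labelings. Put

$$
x^*=(-\omega,\ K\nu^*).
$$

This point does not depend on $\sigma$, and it lies in dimension $Q+d'+5\le d$. By (7),

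$$
\max_{\xi\in F_\sigma}\langle x^*,\xi\rangle=\max_{v\in\Pi}\big\{-\langle\omega,u(v)\rangle+K\langle\nu^*,v\rangle\big\}=-\sigma(r,s,t)B^{-R}.
$$

Let $\mathcal C_\sigma$ be the cone generated by $-e_{\rm last}$ and the outer normals of the homogeneous inequalities that define $F_\sigma$. By linear programming duality, the maximum above is nonpositive exactly when $x^*\in\mathcal C_\sigma$. Thus $x^*\in\mathcal C_\sigma$ if and only if $\sigma(r,s,t)=1$.

Finally, take the convex hull of the origin and sufficiently large multiples of the generators. It contains the same points $x^*$ as $\mathcal C_\sigma$ does. Its number of vertices is at most

$$
3m'+2d'+R(B+1+bB)+L+2\ \le\ \frac{3m}8+\frac m8+\frac98RB^2\ \le\ \frac{25}{32}\,m .
$$

Hence the points $x^*$ are shattered by convex hulls of at most $m$ points. ∎
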